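# The Exact Convergence Ball of Newton–like Methods and Its Expansion by Damping in Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and George gave a convergence radius for Newton–like methods with outer inverses and a nondifferentiable term. They assumed a radial Lipschitz condition and three center conditions, with constants $K,M,L,\mu_0,\mu_2,\ell$. For $M+L>0$ we find the largest radius that these conditions allow. It is the same in every real Banach space, and it can exceed the earlier radius by an arbitrarily large factor. Under the same conditions we then find, in each space, the largest ball in which the damped Newton method with step size $b\in(0,1)$ is guaranteed to remain and converge. This ball is larger than the undamped one if and only if the space is uniformly non-square. When $L=K$ and there is no nondifferentiable term, its radius in Hilbert space is $(4-2b)/((4-b)K)$. In that case, among spaces of dimension at least three, the radius tends to $1/K$ as $b\to0$ only for Hilbert spaces.

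**AMS (MOS) Subject Classification Codes:** 65J15, 49M15, 47J25, 46B20, 46C15

**Keywords:** Newton–like method, damped Newton method, outer inverse, local convergence, optimal radius, uniformly non-square space, Birkhoff orthogonality.

## 1. Introduction

Let $X\ne\{0\}$ and $Y$ be real Banach spaces and let $D\subseteq X$ be open and convex. Let $F:D\to Y$ be Fréchet–differentiable and $G:D\to Y$ continuous. We ask how close to a solution $x^*$ of

$$\Gamma\,(F(x)+G(x))=0 \tag{1.1}$$

one must start to be sure of the convergence of the Newton–like method

$$x_{n+1}=x_n-b_nA(x_n)^{\#}(F(x_n)+G(x_n)),\qquad n=0,1,2,\dots \tag{1.2}$$

Here $A(x)$ is a bounded linear approximation of $F'(x)$, and $\Gamma$ is a bounded outer inverse of $A(x^*)$, that is, $\Gamma A(x^*)\Gamma=\Gamma$. As in [2, 11],

$$A(x)^\#=\big(I+\Gamma(A(x)-A(x^*))\big)^{-1}\Gamma ,$$

and a step is well defined when this inverse exists. The method is undamped if $b_n=1$. The choice $A=F'$ gives the damped Newton method of [2, Section 3, Case 3].

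For Newton's method with Lipschitz constant $K$, Rheinboldt [13] and Traub and Woźniakowski [16] obtained the sharp radius $2/(3K)$. Wang [17] and Ferreira [7] found optimal radii under a single radial majorant condition; see [8] for Newton–like methods. An additional center-Lipschitz constant $L\le K$ gives the radius $2/(2L+K)$ [1]. Argyros and George [2, Theorem 2] extended this to the undamped method (1.2). Under the conditions $(C^*)$ recalled in Section 2, their radius is

$$R_0=\frac{1-\mu_0-\mu_2-\ell}{K/2+M+L}. \tag{1.3}$$

Later work reduces the constants by computing them on smaller domains; see for example [3]. For damped steps, the Banach space estimates known to us (see [4]) give no larger ball than for full steps. Tight estimates on the real line are studied in [14].

Our aim is to find where the expansion of the convergence ball must stop. Under $(C^*)$ with $M+L>0$ we prove the following.

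1. The exact undamped radius is the root $R^*$ of an explicit scalar equation (Theorems 1 and 2). For Newton's method it is $2(K+L)/(L(5K+L))$. These results apply equally to constants computed on smaller domains.
2. If $X$ is not uniformly non-square, as happens for the max-norm in dimension at least two, then no choice of positive step sizes expands this ball (Theorem 2).
3. For the damped Newton method, one inequality describes all possible Newton corrections, up to its case of equality (Theorem 3). This gives the exact radius in each space (Theorem 4).
4. For that method, damping expands the ball exactly in the uniformly non-square spaces. If $L=K$ and $G=0$, the radius approaches $1/K$ exactly when Birkhoff orthogonality is symmetric (Theorem 5), and it has a closed form in Hilbert space (Theorem 6).

As in [2], a convergence ball is required to contain the iterates. This is natural, since the equation need not be defined outside it. The radii of Theorems 1 (undamped case) and 6 are optimal even without this requirement, because cycles occur on the boundary. Example 2 shows that the dependence on the geometry of $X$ also persists without it.

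Two earlier results are close in spirit to item 4. Obradović [12] proved that a normalized holomorphic function with $|f''|\le1$ on the unit disc is starlike, which is a holomorphic counterpart of the limit $b\to0$ in Theorem 6. Also, the two geometric properties in item 4 are known to decide whether the radial projection onto the unit ball has Lipschitz constant less than $2$ [15] or equal to $1$ [6].

Section 2 treats the general method and Section 3 the damped Newton method. Special cases and examples are given in Section 4.

## 2. Local convergence analysis

We begin with an auxiliary result on scalar functions. Let $K>0$ and $M,L,\mu_0,\mu_2,\ell\ge0$. We assume throughout that $M+L>0$. For $r\ge0$ define

$$
\begin{aligned}
w(r)&=\mu_0+\min\{Kr,\ \ell+(M+L)r\},\\
a(r)&=\min\{\ell+Lr,\ 2\mu_0+(K+M)r\},\\
c(r)&=\int_0^1\min\{a(r)+w(sr),\ \mu_0+Mr+K(1-s)r\}\,ds,\\
h(r)&=a(r)+c(r)+\mu_2 .
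\end{aligned}\tag{2.1}
$$

**Lemma 1.** *The function $w$ is nondecreasing and $K$-Lipschitz, and $a(r)\le\mu_0+Mr+w(r)$. We have $c(r)>0$ for $r>0$. The function $h$ is continuous, strictly increasing and unbounded, with*

$$h(0)=\mu_0+\mu_2+\min\{\ell,2\mu_0\}.$$

**Proof.** All four functions are continuous, concave and nondecreasing. Since $w(r)-w(0)\le Kr$, concavity gives the Lipschitz bound. The inequality for $a$ and the value of $h(0)$ follow directly from (2.1). The integrand defining $c$ is at least $r\min\{Ks,(M+L)s,K(1-s)\}$, so $c$ is positive for $r>0$ and unbounded. Finally, an unbounded, concave, nondecreasing function is strictly increasing. ∎

If $h(0)<1$, let $R^*$ be the unique root of

$$h(R^*)=1. \tag{2.2}$$

Otherwise put $R^*=0$. We write $U(x,r)$ for the open ball with center $x$ and radius $r$. The conditions of [2] are as follows.

$(C^*)$ The point $x^*\in D$ solves (1.1), and for all $x\in D$ and $\theta\in[0,1]$,

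$$
\begin{aligned}
\|\Gamma(F'(x+\theta(x^*-x))-F'(x))\|&\le K\theta\|x-x^*\|,\\
\|\Gamma(F'(x)-A(x))\|&\le M\|x-x^*\|+\mu_0,\\
\|\Gamma(G(x)-G(x^*))\|&\le\mu_2\|x-x^*\|,\\
\|\Gamma(A(x)-A(x^*))\|&\le L\|x-x^*\|+\ell .
\end{aligned}
$$

We do not need the further assumption $\mu_0+\mu_2+\ell<1$ made in [2].

Let $X_0$ be the range of $\Gamma$. It is closed, since $\Gamma A(x^*)$ is a projection onto it. Every correction in (1.2) lies in $X_0$, so convergence to $x^*$ is possible only if $x_0\in x^*+X_0$.

Fix $X$, the constants and the step sizes. We call $R>0$ **admissible** if the following holds for every problem satisfying $(C^*)$ with $U(x^*,R)\subseteq D$: for every $x_0\in U(x^*,R)\cap(x^*+X_0)$, the iterates (1.2) are well defined, remain in $U(x^*,R)$ and converge to $x^*$.

**Theorem 1.** *Let $0<b_n\le1$ and $\sum b_n=\infty$. Then every $R\in(0,R^*]$ is admissible. The errors $r_n=\|x_n-x^*\|$ satisfy*

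$$r_{n+1}\le\big(1-b_n+b_nq(r_n)\big)r_n,\qquad q(r)=\frac{c(r)+\mu_2}{1-a(r)}. \tag{2.3}$$

**Proof.** Let $x=x^*+y$, where $y\in X_0$ and $r=\|y\|<R$. Put

$$E=\Gamma(A(x)-A(x^*)),\quad P(s)=\Gamma(F'(x^*+sy)-A(x^*)),\quad g=\Gamma(G(x)-G(x^*)).$$

The first condition in $(C^*)$, applied at the points $x^*+sy$, shows that $P$ is $Kr$-Lipschitz on $[0,1]$. The second gives $\|P(0)\|\le\mu_0$ and $\|E-P(1)\|\le\mu_0+Mr$. The second and fourth together give $\|P(s)\|\le\mu_0+\ell+(M+L)sr$. Hence

$$\|P(s)\|\le w(sr),\qquad \|E\|\le a(r),\qquad \|E-P(s)\|\le\mu_0+Mr+K(1-s)r .$$

It follows that $\int_0^1\|E-P(s)\|\,ds\le c(r)$. Since $a(r)\le h(r)<1$, the operator $I+E$ is invertible.

As $\Gamma A(x^*)y=y$, we have

$$\Gamma(F(x)+G(x))=y+\int_0^1P(s)y\,ds+g. \tag{2.4}$$

Therefore the full step $N(x)=x-A(x)^\#(F(x)+G(x))$ satisfies

$$N(x)-x^*=(I+E)^{-1}\Big(\int_0^1(E-P(s))y\,ds-g\Big),$$

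so $\|N(x)-x^*\|\le q(r)r$. Now $x_{n+1}=(1-b_n)x_n+b_nN(x_n)$, and $q$ is nondecreasing and less than $1$ on $[0,R^*)$. Induction gives (2.3) and

$$r_n\le r_0\prod_{j<n}\big(1-b_j(1-q(r_0))\big)\to0 .\qquad∎$$

A space is *uniformly non-square* [10] if there is $\varepsilon>0$ such that $\min\{\|u+z\|,\|u-z\|\}\le2-\varepsilon$ for all unit vectors $u,z$.

**Theorem 2.** *In each of the following statements the problem satisfies $(C^*)$ with $D=Y=X$, $x^*=0$ and $\Gamma=I$. Moreover, $F'$ is $K$-Lipschitz on $X$, $G$ is linear and $A$ is continuous.*

*(a) For every $X$ and every $r>0$ with $r\ge R^*$, there is a problem for which the undamped method has a cycle $x_0,-x_0,x_0,\dots$ with $\|x_0\|=r$. Thus the admissible radii of the undamped method are exactly those in $(0,R^*]$.*

*(b) Suppose that $X$ is not uniformly non-square, and let $R>R^*$. There are a problem and a point $x_0\in U(0,R)$ such that, for every choice of positive numbers $b_n$, the iterates leave $U(0,R)$ or stay bounded away from $0$.*

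**Proof.** Fix $r>0$. Define an even function $p$ on $\mathbb R$ by

$$p(t)=\min\{w(t),\ \mu_0+Mr+K(r-t)-a(r)\}\quad(0\le t\le r),$$

and $p(t)=p(r)$ for $t\ge r$. It is $K$-Lipschitz. By Lemma 1, the second entry of the minimum is at least $K(r-t)-w(r)\ge-w(t)$. Hence $|p(t)|\le w(|t|)$, and so the interval

$$J(t)=\{z\in\mathbb R:\ |z|\le\ell+L|t|,\ \ |z-p(t)|\le\mu_0+M|t|\}$$

is nonempty. We have $0\in J(0)$. Also $-a(r)\in J(r)$, since $0\le p(r)+a(r)\le\mu_0+Mr$.

Let $\tilde p(t)$ be the point of $J(t)$ nearest to $-a(r)|t|/r$. Then $\tilde p$ is even and continuous, $\tilde p(0)=0$ and $\tilde p(r)=-a(r)$. Put $\Phi(t)=\int_0^tp$. By (2.1), $\Phi(r)+ra(r)=rc(r)$.

For $\tau\in(0,1]$ and unit vectors $\omega\in X$, $\varphi\in X^*$, set

$$F(x)=x+\tau\Phi(\varphi(x))\,\omega,\quad G(x)=\tau\mu_2\varphi(x)\,\omega,\quad A(x)z=z+\tau\tilde p(\varphi(x))\varphi(z)\,\omega .$$

These operators satisfy $(C^*)$ and have the stated regularity. With $t=\varphi(x)$ and $\beta=\varphi(\omega)$, the full step is

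$$N(x)=-Q(t,\beta)\,\omega,\qquad Q(t,\beta)=\frac{\tau\big(\Phi(t)+\mu_2t-t\tilde p(t)\big)}{1+\tau\beta\tilde p(t)}, \tag{2.5}$$

whenever the denominator is nonzero. In particular,

$$Q(r,1)=r\,\frac{\tau(c(r)+\mu_2)}{1-\tau a(r)}. \tag{2.6}$$

(a) Take $\tau=1/h(r)$ and $\varphi(\omega)=1$. Then $1-\tau a(r)=\tau(c(r)+\mu_2)>0$, so $Q(r,1)=r$. Since $Q$ is odd in $t$, we get $N(\pm r\omega)=\mp r\omega$.

(b) Take $r=R$, and choose $\tau\le1$ with $\tau a(R)<1<\tau h(R)$. Then $Q(R,1)>R$ by (2.6). By continuity there are $\delta\in(0,R/2)$ and $C$ such that $Q$ is defined and

$$R+4\delta\le Q(t,\beta)\le C\qquad\text{for }|t-R|\le2\delta,\quad 1-\delta\le\beta\le1 .$$

Put $C'=C+R+\delta$. Choose $\varepsilon\in(0,\delta]$ with $2\varepsilon R<\delta^2/C'$; in particular $2\varepsilon R<\delta$.

There are unit vectors $u,\omega$ with $\|u\pm\omega\|>2-\varepsilon$. Let $\varphi$ and $\psi$ be norming functionals of $u+\omega$ and $u-\omega$, respectively. Then each of $\varphi(u),\varphi(\omega),\psi(u),-\psi(\omega)$ exceeds $1-\varepsilon$.

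Let $x_0=(1-\varepsilon)Ru$, and let $B$ be the closed ball of radius $\delta$ about $x_0$. Then $0\notin B$, and both $\varphi(x_0)$ and $\psi(x_0)$ lie in $[(1-2\varepsilon)R,R]$. For $x\in B$ we have $|\varphi(x)-R|\le2\delta$, so (2.5) gives

$$\|N(x)-x\|\le C',\qquad \psi(N(x)-x)\ge(1-\varepsilon)(R+4\delta)-R-\delta\ge\delta .$$

If the iterates do not stay in $B$, let $x_n$ be the first one outside it. Then

$$\psi(x_n-x_0)\ge\delta\sum_{j<n}b_j\ge\frac{\delta}{C'}\|x_n-x_0\|>\frac{\delta^2}{C'}>2\varepsilon R .$$

Hence $\|x_n\|\ge\psi(x_n)>R$. ∎

**Remark 1.** (a) The undamped method has a guaranteed convergence ball if and only if $\mu_0+\mu_2+\min\{\ell,2\mu_0\}<1$.

(b) Suppose $R_0>0$. Since $h(r)\le\mu_0+\mu_2+\ell+(K/2+M+L)r$, we have $R^*\ge R_0$. Equality requires that, at $r=R_0$, the minimum defining $a$ be attained by its first entry, and the minimum defining $c$ by its second entry for all $s$. It is enough to test the latter at $s=0$. Thus (1.3) is optimal if and only if

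$$0\le\ell-(K+M-L)R_0\le2\mu_0 .$$

## 3. The damped Newton method

In this section $A=F'$, $M=\mu_0=\ell=0$ and $\mu:=\mu_2<1$. We assume $0<L\le K$, since the first condition in $(C^*)$ now implies the fourth with $L=K$. Put $\sigma=(K-L)/(K+L)$. Then

$$c(r)=r\int_0^1\min\{L(1+s),K(1-s)\}\,ds=Lr\big(\sigma+\tfrac12\big),$$

and therefore

$$R^*=\frac{1-\mu}{L(\sigma+3/2)}=\frac{2(1-\mu)(K+L)}{L(5K+L)}. \tag{3.1}$$

Let $\Xi$ be the set of $K$-Lipschitz paths $\xi:[0,1]\to X^*$ with $\|\xi(s)\|\le Ls$. Define

$$\nu(u,v)=\sup_{\xi\in\Xi}\Big(\xi(1)v-\int_0^1\xi(s)u\,ds\Big). \tag{3.2}$$

This is a continuous seminorm on $X\times X$.

**Lemma 2.** *Let $\|u\|=1$ and $v\in X$. Then*

$$0<\nu(u,v)\le L\big(\sigma\|v\|+(1-\sigma)\|u-v\|+\tfrac12\big). \tag{3.3}$$

*If $L=K$, then*

$$\nu(u,v)=K\int_0^1\|v-su\|\,ds\le\frac K2\big(\|v\|+\|u-v\|\big). \tag{3.4}$$

**Proof.** For positivity take $\xi(s)=-L\min\{s,1-s\}\varphi$, where $\varphi$ is a norming functional of $u$. The expression in (3.2) equals

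$$\xi(1)\big(\sigma v+(1-\sigma)(v-u)\big)-\int_0^\sigma\xi(s)u\,ds+\int_\sigma^1(\xi(1)-\xi(s))u\,ds .$$

The two integrals contribute at most $\frac12(L\sigma^2+K(1-\sigma)^2)=\frac L2$. This proves (3.3).

Now let $L=K$. Restricted to the span of $u$ and $v$, the path $\xi$ is differentiable almost everywhere, with $\|\xi'\|\le K$. The expression in (3.2) equals $\int_0^1\xi'(s)(v-(1-s)u)\,ds$, which is at most $K\int_0^1\|v-su\|\,ds$.

To approach this value, take a fine partition $(s_j)$ of $[0,1]$. On the $j$th interval let $\xi'$ be $K$ times a norming functional of $v-(1-s_j)u$. The inequality in (3.4) follows from convexity. ∎

We can now describe the possible Newton corrections.

**Theorem 3.** *Let $\|u\|=1$, $v\in X$ and $0<r<1/L$.*

*(a) Suppose that $(C^*)$ holds, $u\in X_0$, $x=x^*+ru\in D$ and $F'(x)^\#(F(x)+G(x))=rv$. Then*

$$\|u-v\|\le r\,\nu(u,v)+\mu. \tag{3.5}$$

*(b) Conversely, suppose that (3.5) is strict. Then there is a problem satisfying $(C^*)$, with $D=Y=X$, $x^*=0$, $\Gamma=I$, $F$ of class $C^\infty$ and $G$ linear, such that $F'(ru)^{-1}(F(ru)+G(ru))=rv$.*

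**Proof.** (a) In the notation of Theorem 1 we have $E=P(1)$, and (2.4) gives

$$u-v=P(1)v-\int_0^1P(s)u\,ds-g/r .$$

Apply a norming functional $\psi$ of $u-v$. The path $\xi(s)=\psi\circ P(s)/r$ belongs to $\Xi$, and (3.5) follows.

(b) If $v=u$, take $F=I$ and $G=0$. Otherwise put $\omega=(u-v)/\|u-v\|$, and let $\varphi$ be a norming functional of $u$.

*Step 1: a smooth path.* Choose $\xi\in\Xi$ that nearly attains (3.2), and consider the path $t\mapsto r\xi(t/r)$ on $[0,r]$. Replace it by a fine piecewise linear interpolant. Extend it to $[0,2r]$ by reflection about $r$, and by zero elsewhere. Translate it slightly to the right, and mollify it at a smaller scale.

This gives a $K$-Lipschitz path

$$\eta(t)=\sum_{j=1}^m\gamma_j(t)\psi_j,\qquad \psi_j\in X^*,\quad \gamma\in C_c^\infty((0,\infty);\mathbb R^m),$$

with $\|\eta(t)\|\le Lt$ for $t\ge0$. The changes on $[0,r]$ can be made uniformly small, so we may assume

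$$S:=\eta(r)v-\frac1r\int_0^r\eta(t)u\,dt+\mu>\|u-v\| .$$

Put $\tau=\|u-v\|/S\in(0,1)$.

*Step 2: a function with derivative $\eta(t)$ at $tu$.* Define $Z:X\to\mathbb R^m$ by $(Zx)_j=\psi_j(x-\varphi(x)u)$. Then

$$\eta(t)z=(\eta(t)u)\,\varphi(z)+\langle\gamma(t),Zz\rangle\qquad(z\in X). \tag{3.6}$$

Let $\delta\in(0,1)$. Choose a smooth $\kappa:\mathbb R^m\to[0,1]$ that equals $1$ near $0$, vanishes for $|y|\ge\delta$, and satisfies $|y||\nabla\kappa(y)|\le\delta$. A slowly varying function of $\log|y|$ has these properties. The map $T(y)=\kappa(y)y$ satisfies

$$|T(y)|\le\delta,\qquad \|T'(y)-\kappa(y)I\|\le\delta,\qquad |T'(y)y|\le2\delta. \tag{3.7}$$

For $t=\varphi(x)>0$ put $y=Zx/t$ and

$$f(x)=\int_0^t\eta(s)u\,ds+t\,\langle\gamma(t),T(y)\rangle .$$

Put $f(x)=0$ when $\varphi(x)\le0$. Then $f$ is smooth, because $\gamma$ vanishes near $0$. Differentiating and using (3.6), we obtain

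$$f'(x)=\kappa(y)\,\eta(t)+(1-\kappa(y))\,(\eta(t)u)\,\varphi+\Delta(t,y), \tag{3.8}$$

where

$$\Delta(t,y)z=\big(\langle(t\gamma)'(t),T(y)\rangle-\langle\gamma(t),T'(y)y\rangle\big)\varphi(z)+\langle\gamma(t),(T'(y)-\kappa(y)I)Zz\rangle .$$

By (3.7), $\|\partial_t\Delta\|\le C\delta$ with $C$ independent of $t$, $y$ and $\delta$. Also $\Delta=0$ for small $t$.

Along a ray from the origin, $y$ is constant and $t$ is a $1$-Lipschitz function of arc length. The first two terms of (3.8) form a convex combination of two $K$-Lipschitz paths of norm at most $Lt$. Hence $f'$ is $(K+C\delta)$-Lipschitz along every such ray, and $\|f'(x)\|\le(L+C\delta)\|x\|$. On the ray through $u$ we have $y=0$, so $f'(tu)=\eta(t)$.

*Step 3: the problem.* Choose $\delta$ so small that $\tau(K+C\delta)\le K$ and $\tau(L+C\delta)\le L$. Set

$$F(x)=x+\tau f(x)\,\omega,\qquad G(x)=-\tau\mu\,\varphi(x)\,\omega .$$

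Then $(C^*)$ holds, and $F'(ru)$ is invertible because $Lr<1$. Finally,

$$F'(ru)v-\frac{F(ru)+G(ru)}r=v-u+\tau S\omega=0 .\qquad∎$$

For $0<b\le1$ define

$$R_X(b)=\inf\Big\{\frac{\|u-v\|-\mu}{\nu(u,v)}:\ \|u\|=1,\ \|u-bv\|\ge1\Big\}. \tag{3.9}$$

By convexity, the constraint implies $\|u-tv\|\ge1$ for all $t\ge b$. Thus $R_X$ is nonincreasing in $b$, and $d:=\|u-v\|\ge1$ in (3.9). Since $\|v\|\le1+d$, Lemma 2 gives

$$\frac{d-\mu}{\nu(u,v)}\ge\frac{d-\mu}{L(d+\sigma+1/2)}\ge R^*. \tag{3.10}$$

In the other direction, take $v=2u/b$ and $\xi(s)=Ls\varphi$, where $\varphi$ is a norming functional of $u$. We obtain

$$R^*\le R_X(b)\le\frac{4-2b(1+\mu)}{(4-b)L}<\frac1L. \tag{3.11}$$

**Theorem 4.** *For the damped Newton method with constant step size $b\in(0,1]$, a radius $R$ is admissible in $X$ if and only if $R\le R_X(b)$. These radii are also admissible for any step sizes $b_n\in(0,b]$ with $\sum b_n=\infty$.*

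**Proof.** Let $r_0=\|x_0-x^*\|<R\le R_X(b)$. Let $\bar q$ be the supremum of $\|u-bv\|$ over all pairs with $\|u\|=1$ and $\|u-v\|\le r_0\nu(u,v)+\mu$.

We claim that $\bar q<1$. Otherwise there are such pairs $(u_k,v_k)$ and vectors $v_k'$ with $\|v_k'-v_k\|\to0$ and $\|u_k-bv_k'\|\ge1$. Put $d_k=\|u_k-v_k'\|\ge1$. Then

$$d_k-\mu\le r_0\,\nu(u_k,v_k')+o(1)\le\frac{r_0}{R_X(b)}(d_k-\mu)+o(1).$$

This is impossible, since $d_k-\mu\ge1-\mu>0$.

As $Lr_0<1$, a step from any point at distance at most $r_0$ from $x^*$ is well defined. Theorem 3(a), convexity and induction give

$$\|x_{n+1}-x^*\|\le\Big(1-\frac{b_n}{b}(1-\bar q)\Big)\|x_n-x^*\| .$$

Hence $R$ is admissible.

Conversely, let $R_X(b)<R\le1/L$. There is a pair with $\|u\|=1$, $\|u-bv\|\ge1$ and $\|u-v\|<R\nu(u,v)+\mu$. After a small change of $v$ we may assume $\|u-bv\|>1$. Choose $r<R$ so close to $R$ that (3.5) is strict and $r\|u-bv\|>R$. For the problem in Theorem 3(b), the first step from $ru$ leaves $U(0,R)$.

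If $R>1/L$, take $G=0$ and $F(x)=x-\frac L2\varphi(x)^2u$, where $\varphi$ is a norming functional of a unit vector $u$. The derivative is singular at the point $u/L\in U(0,R)$. ∎

Next we identify the spaces in which damping gains the least and the most. Recall that $x$ is *Birkhoff orthogonal* to $y$, written $x\perp y$, if $\|x+ty\|\ge\|x\|$ for all real $t$. Put

$$k(X)=\sup\{\|y\|/\|y-x\|:\ x\perp y,\ y\ne0\}\in[1,2].$$

Orthogonality is homogeneous, so $k(X)=1$ exactly when $\perp$ is symmetric. By a theorem of James [9] and Day [5], a real normed space of dimension at least three has symmetric $\perp$ if and only if its norm comes from an inner product.

**Theorem 5.** *(a) Let $0<b<1$. Then $R_X(b)>R^*$ if and only if $X$ is uniformly non-square.*

*(b) Let $L=K$ and $\mu=0$, and put $R_X(0)=\lim_{b\to0}R_X(b)$. Then*

$$\frac{2}{(1+k(X))K}\le R_X(0)\le\frac1K. \tag{3.12}$$

*Moreover, $R_X(0)=1/K$ if and only if Birkhoff orthogonality in $X$ is symmetric. If $\dim X\ge3$, this holds if and only if $X$ is a Hilbert space.*

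**Proof.** (a) If $X$ is not uniformly non-square, Theorems 2(b) and 4 give $R_X(b)=R^*$.

Conversely, suppose $R_X(b)=R^*$, and let $(u_k,v_k)$ be a minimizing sequence in (3.9). Put $z_k=u_k-v_k$. The middle term of (3.10) is strictly increasing in $d$ and equals $R^*$ at $d=1$. Hence

$$\|z_k\|\to1,\qquad \nu(u_k,v_k)\to L(\sigma+3/2).$$

Using (3.3) if $L<K$, and (3.4) if $L=K$, we conclude that $\|u_k-z_k\|=\|v_k\|\to2$.

Also $\|(1-b)u_k+bz_k\|\ge1$. Since $0<b<1$, norming functionals of these vectors take values tending to $1$ at both $u_k$ and $z_k$. Thus $\|u_k+z_k\|\to2$, and $X$ is not uniformly non-square.

(b) The upper bound follows from (3.11). Let $b<1$, $\|u\|=1$ and $\|u-bv\|\ge1$. The convex function $t\mapsto\|u-tv\|$ has a minimizer $t_0\le b$. Then $u-t_0v\perp(1-t_0)v$, and so

$$(1-b)\|v\|\le\|(1-t_0)v\|\le k(X)\|v-u\| .$$

By (3.4),

$$R_X(b)\ge\frac{2}{K\big(1+k(X)/(1-b)\big)} .$$

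Letting $b\to0$ proves (3.12). In particular, $R_X(0)=1/K$ when $\perp$ is symmetric.

If $\perp$ is not symmetric, choose a unit vector $u$ and a vector $v$ with $u\perp v$ and $v\not\perp u$. After changing the sign of $v$ if necessary, the convex function $s\mapsto\|v-su\|$ is strictly decreasing on some interval $[0,s_1]$. After rescaling $v$ we may take $s_1=1$. This pair satisfies the constraint in (3.9) for every $b$. Therefore

$$R_X(0)\le\frac{\|v-u\|}{K\int_0^1\|v-su\|\,ds}<\frac1K .\qquad∎$$

## 4. Special cases and applications

**Case 1: full Newton steps.** For $A=F'$ and $b_n=1$, formula (1.3) gives $R_0=2(1-\mu)/(K+2L)$. By (3.1),

$$\frac{R^*}{R_0}=1+\frac{(K-L)^2}{L(5K+L)} .$$

Thus $R_0$ is optimal only when $L=K$. As $K\to\infty$ with $L$ fixed, $R_0$ tends to $0$. In contrast, $R^*$ decreases to $2(1-\mu)/(5L)$, the radius given by the usual estimate from the center condition alone.

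**Case 2: classical spaces.** The space $C[0,1]$ used in [2] is not uniformly non-square. Neither is $\mathbb R^m$, $m\ge2$, with the max-norm or the $\ell^1$ norm. By Theorem 2(b), no rule for choosing positive step sizes, adaptive or not, expands the ball of radius $R^*$ in these spaces.

Uniformly convex spaces, such as $L^p$ with $1<p<\infty$, are uniformly non-square. In them every $b\in(0,1)$ expands the ball of the damped Newton method.

**Case 3: Hilbert space.** Here the upper bound (3.11) is attained under the following conditions. The scalar case is elementary; the content of the result is that higher dimensions cause no loss.

**Theorem 6.** *Let $X$ be a Hilbert space, $L=K$, $0<b\le1$ and $\mu\le b/3$. Then*

$$R_X(b)=\frac{4-2b(1+\mu)}{(4-b)K}. \tag{4.1}$$

*There is a problem with $K$-Lipschitz $F'$ on all of $X$ for which the damped method has a cycle at exactly this distance from $x^*$.*

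**Proof.** Put $\lambda=2/b\ge2$ and $\rho=(\lambda-1-\mu)/(\lambda-\frac12)\in(0,1)$. The right side of (4.1) is $\rho/K$. Let $\|u\|=1$ and $\|u-bv\|\ge1$; equivalently, $\|v\|^2\ge\lambda\langle u,v\rangle$. Put $d=\|u-v\|\ge1$. By (3.4) and (3.11), it suffices to show that

$$W:=\rho\int_0^1\|v-su\|\,ds+\mu\le d .$$

If $d\ge\lambda-1$, then $W\le\rho(d+\frac12)+\mu\le d$. The last inequality holds because it is an equality at $d=\lambda-1$ and $\rho<1$.

Now let $1\le d<\lambda-1$, so that $\lambda>2$. Define

$$V_s(d)=s^2+\frac{\lambda-2s}{\lambda-2}(d^2-1).$$

Expanding the squares gives, for $0\le s\le1$,

$$V_s(d)-\|v-su\|^2=\frac{2(1-s)}{\lambda-2}\big(\|v\|^2-\lambda\langle u,v\rangle\big)\ge0 .$$

Since $\rho\int_0^1(\lambda-s)\,ds+\mu=\lambda-1$, the Cauchy–Schwarz inequality yields

$$W^2\le(\lambda-1)\Big(\rho\int_0^1\frac{V_s(d)}{\lambda-s}\,ds+\mu\Big). \tag{4.2}$$

The right side of (4.2) is affine in $d^2$, so it is enough to compare it with $d^2$ at the two endpoints.

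- At $d=\lambda-1$ we have $V_s=(\lambda-s)^2$, and the right side equals $(\lambda-1)^2$.
- At $d=1$ we have $V_s=s^2$, and the right side is at most $\rho/3+(\lambda-1)\mu\le\frac13+\frac23=1$.

Hence $W\le d$, which proves (4.1).

For the cycle, fix a unit vector $u$ and write $t=\langle x,u\rangle$. Take $F(x)=x-\frac K2t|t|u$ and $G(x)=\mu x$. At $x=\pm(\rho/K)u$ the Newton correction is $\frac{1+\mu-\rho/2}{1-\rho}\,x=\lambda x$. The damped step therefore sends $x$ to $-x$. ∎

For $\mu=0$, the step sizes $1,\frac12,\frac14$ give the exact radii $\frac{2}{3K},\frac{6}{7K},\frac{14}{15K}$.

**Example 1.** We take the local example of [2] on Euclidean $\mathbb R^3$:

$$F(x,y,z)=\Big(e^x-1,\ \frac{e-1}2y^2+y,\ z\Big),\qquad G(x,y,z)=\mu\,(|x|,|y|,|z|).$$

On the unit ball we have $L=e-1$ and $K=e$. On the smaller domain $U(0,1/(e-1))$ one may take $K=e^{1/(e-1)}$. Table 1 lists the guaranteed radii, rounded, for $\mu=0.1$. Its last column uses only the constant $K$.

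| $K$ | $R_0$ from (1.3) | $R^*$ from (3.1) | (4.1) with $b=1/2$ |
|---|---|---|---|
| $e$ | 0.2925 | 0.3036 | 0.3048 |
| $e^{1/(e-1)}$ | 0.3444 | 0.3445 | 0.4630 |

TABLE 1. Comparison of the radii (1.3), (3.1) and (4.1).

**Example 2.** Formula (4.1) fails in general Banach spaces even if the iterates are allowed to leave the ball. Give $\mathbb R^3$ the norm $\max\{|x|,|y|\}+|z|$. Let $G=0$ and

$$F(x,y,z)=\Big(x+\frac{y^2}2,\ y-\frac{y^2}2,\ z(1-x)\Big).$$

Then $F'(0)=I$ and

$$\|F''(\alpha,\beta)\|=|\alpha_2\beta_2|+|\alpha_1\beta_3+\alpha_3\beta_1|\le\|\alpha\|\|\beta\| .$$

So $F'$ is $1$-Lipschitz on the whole space. Let $r=4\sqrt3-6=0.928\ldots$ We claim that for every prescribed sequence $b_n\in(0,1]$, the damped Newton method breaks down or fails to converge to $0$ from some point $(t,t,0)$ with $0\le t\le r$.

Suppose not. Each iterate $(x_n,y_n,z_n)$ is then a continuous function of $t$, and it vanishes at $t=0$. Since $\det F'=(1-x)(1-y)$ is nonzero at every iterate, we have $x_n<1$ for all $n$ and $t$.

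Now take $t=r$. Put $\gamma=1+\sqrt3$ and $g(y)=\gamma y-\frac{1+\gamma}2y^2$, so that $F_1-\gamma F_2=x-g(y)$. We have $x_0=g(y_0)$, and the Newton equation gives

$$x_{n+1}-g(y_n)-g'(y_n)(y_{n+1}-y_n)=(1-b_n)(x_n-g(y_n)).$$

By induction and the concavity of $g$,

$$x_{n+1}\ge g(y_n)+g'(y_n)(y_{n+1}-y_n)\ge g(y_{n+1}).$$

The maximum of $g$ is $1$, attained at $\bar y=\sqrt3-1<r$. Since $y_n\to0$, there is $n$ with $y_{n+1}\le\bar y<y_n$. Then $g'(y_n)<0$, and so

$$x_{n+1}\ge g(y_n)+g'(y_n)(\bar y-y_n)\ge g(\bar y)=1 .$$

This contradiction proves the claim. In a Hilbert space with $K=1$, the constant step size $b=\frac14$ already guarantees the larger radius $\frac{14}{15}$.
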